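# An Elementary Regret Proof for Information Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent explores efficiently when the regret it incurs is repaid by information about the optimal policy. Zanette and Sarkar made this precise for episodic MDPs with known transitions, using a linear bandit theorem that rests on a singular value inequality. We prove their bound directly, with the same constant and for arbitrary priors. The idea is to apply Pinsker's inequality to a well-chosen part of the return. The matrix inequality is then replaced by $(\sum x_j)^2\ge\sum x_j^2$ for nonnegative numbers. If individual rewards may be negative, one orthogonalization is also needed.

## 1. Introduction

We consider an agent that acts over repeated episodes in a Markov decision process (MDP) whose transitions it knows and whose rewards it must learn. The agent has to weigh the reward of the current episode against the information that will help in later ones. Two standard ways to do so are optimism (Jaksch et al., 2010) and probability matching (Thompson, 1933; Osband et al., 2013).

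A third is information-directed sampling (Russo & Van Roy, 2018), which minimizes squared regret per unit of information about the optimal action. Zanette & Sarkar (2017) carried this rule over to MDPs under the name EXACT-IDRL. Their main theorem, Proposition 1, bounds its Bayesian regret by $|S|\sqrt{\frac12H|A|\ln(|A|)T}$. They observe that the value of a policy is linear in its expected visit counts, and then quote the information ratio bound for linear bandits.

The difficulty lies in that quoted bound. Russo & Van Roy (2016, Proposition 5) form a matrix indexed by pairs of actions and express the regret as its trace. They bound the information from below through its Frobenius norm, and compare the two quantities using its rank and singular values. Neu et al. (2022) follow this route for linear losses. The decoupling lemma of Zhang (2022) gives the same comparison by an orthogonal change of coordinates.

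An MDP agent sees each reward separately, which suggests treating one state-action pair at a time. Such arguments exist for semi-bandits, but they do not yield this theorem as they stand. That of Russo & Van Roy (2016) assumes independent coordinates. Bubeck & Sellke (2020) allow dependence, but they measure information by a sum of coordinate entropies, which is not the quantity EXACT-IDRL uses.

This note has two aims:

- to show that a single scalar statistic accounts for all state-action pairs at once, however correlated their rewards are;
- to derive the regret bound from it, quoting only the inequalities of Pinsker and Cauchy–Schwarz.

## 2. Preliminaries

This section fixes the model and recalls the definitions of Zanette & Sarkar (2017).

### 2.1. Notation

The state space $S$ and action space $A$ are finite. There are $T$ episodes of $H$ steps, all starting in the same state, and the transition probabilities are known. We index state-action pairs by $j$ and write $d=|S||A|$.

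The unknown MDP $M$ is drawn from the agent's prior. It assigns to each pair $j$ a reward distribution with mean $\theta_j$, which is sampled afresh at each visit. The *return* of an episode is the sum of its rewards.

A policy $\mu$ maps each state and timestep to an action, so there are $|A|^{H|S|}$ policies. Its value $V^M_\mu$ is its expected return in $M$. Let $\mu^*$ be an optimal policy for $M$, with ties broken once and for all, possibly at random.

The history before episode $t$ is $\mathcal F_t$, and $\alpha_t(\nu)=\mathbb P(\mu^*=\nu\mid\mathcal F_t)$. In episode $t$ the agent chooses a distribution $\pi_t$ over policies as a function of $\mathcal F_t$, and samples from it with independent randomness.

### 2.2. Bayesian Regret

**Definition 1.** *The instantaneous regret of a policy $\mu$ is*
$$\Delta_t(\mu)=\mathbb E\big[V^M_{\mu^*}-V^M_\mu\mid\mathcal F_t\big]\ge0 .$$

For a distribution $\pi$ over policies, write $\Delta_t(\pi)=\sum_\mu\pi(\mu)\Delta_t(\mu)$. The Bayesian regret is
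$$\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\Delta_t(\pi_t).$$

### 2.3. Information Gain

Let $\mathrm{Ent}$ denote Shannon entropy and $D$ the Kullback–Leibler divergence, both with natural logarithms.

**Definition 2.** *The information gain of a policy $\mu$ is*
$$I_t(\mu)=\mathbb E\big[\mathrm{Ent}(\alpha_t)-\mathrm{Ent}(\alpha_{t+1})\mid\mathcal F_t,\ \mu\text{ is followed in episode }t\big].$$

As before, $I_t(\pi)=\sum_\mu\pi(\mu)I_t(\mu)$.

Given $\mathcal F_t$, let $P_\mu$ be the law of the rollout of $\mu$, that is, of its states, actions and rewards. Let $P_{\mu|\nu}$ be this law conditioned further on $\mu^*=\nu$. Then
$$I_t(\mu)=\sum_\nu\alpha_t(\nu)\,D(P_{\mu|\nu}\,\|\,P_\mu).\tag{1}$$
Indeed, Bayes' rule gives $dP_{\mu|\nu}/dP_\mu=\alpha_{t+1}(\nu)/\alpha_t(\nu)$, so both sides are the conditional mean of $\ln\alpha_{t+1}(\mu^*)-\ln\alpha_t(\mu^*)$.

We use Pinsker's inequality (Tsybakov, 2009, Lemma 2.5) in the following form. If $Y\in[0,1]$ almost surely under the probability measures $P$ and $Q$, then
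$$\tfrac12D(P\,\|\,Q)\ge(\mathbb E_PY-\mathbb E_QY)^2.\tag{2}$$

### 2.4. Information Ratio

**Definition 3.** *The information ratio of a distribution $\pi$ over policies is*
$$\Psi_t(\pi)=\frac{\Delta_t(\pi)^2}{I_t(\pi)},$$
*where $0/0=0$ and $c/0=\infty$ for $c>0$.*

## 3. EXACT-IDRL

In each episode, EXACT-IDRL takes $\pi_t$ to be a minimizer of $\Psi_t$ over all distributions on policies. It draws one policy from $\pi_t$ and follows it for $H$ steps.

### 3.1. Reward Scale

Regret scales with the rewards, so the theorem needs a normalization. Throughout, *the return lies in $[0,1]$ almost surely under every policy*. This is the boundedness hypothesis of the linear bandit result that Zanette and Sarkar invoke, and it is implicit in their statement.

**Remark on expected returns.** Their Section 4.3 mentions a bound on the expected return only, which would not suffice for any algorithm. Take $|S|=H=1$ and $|A|=2$. One action, chosen uniformly at random, pays $100$ with probability $1/100$, and every other payment is $0$. All values lie in $[0,1]$. With probability at least $0.96$, independently of which action is better, neither would pay anything in the first four episodes. On that event the agent errs half the time. Its regret at $T=4$ is therefore at least $1.92$, which exceeds the bound $\sqrt{4\ln2}$.

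### 3.2. Bayesian Regret Bound

**Proposition 1** (Zanette & Sarkar, 2017). *In the setting above, for every prior on the reward distributions, EXACT-IDRL satisfies*
$$\mathrm{BayesRegret}(T)\le|S|\sqrt{\tfrac12H|A|\ln(|A|)\,T}.$$

The proposition follows from a bound for one episode of probability matching, by the standard argument of Russo & Van Roy (2016; 2018).

**Lemma 1.** *In every episode, almost surely, $\Delta_t(\alpha_t)^2\le\frac d2\,I_t(\alpha_t)$.*

Both proofs are in the appendix. To see the idea of the lemma, suppose the agent were told that $\nu$ is optimal. Its estimate of the mean reward would rise at some pairs and fall at others. In the total return these changes can cancel, and the linear bandit proof needs matrices to control that cancellation.

We count only the reward collected at pairs whose estimate rises. When rewards are nonnegative, as in the usual bounded-return model (Jiang & Agarwal, 2018), this partial return still lies in $[0,1]$. Pinsker's inequality therefore applies with the same constant, and nothing cancels. The omitted pairs are harmless, since they contribute nonpositive terms to the regret.

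**Remark on the sources of the argument.** The closing Cauchy–Schwarz steps are modeled on the finite-armed bandit proof of Russo & Van Roy (2016, Proposition 3). Bubeck & Sellke (2020) bound regret by positive parts, in order to use a one-sided $\chi^2$ inequality. Comparing two measures on the set where one exceeds the other goes back to Scheffé (1947). The step we have not seen elsewhere is the use of the partial return in inequality (5).

## 4. Conclusion

We have proved the regret bound for EXACT-IDRL without the linear bandit theorem. For nonnegative rewards, the proof uses no matrix, rank bound or change of basis, and it assumes no independence in the prior.

The appendix also covers rewards of either sign, so no generality is lost. That case uses the known orthogonalization idea, and the saving there is smaller: Gram–Schmidt replaces a spectral decomposition. We do not know whether it too can be handled without choosing a basis.

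## Appendix

**Proposition 1.** *For every prior on the reward distributions, EXACT-IDRL satisfies*
$$\mathrm{BayesRegret}(T)\le|S|\sqrt{\tfrac12H|A|\ln(|A|)\,T}.$$

*Proof.* The choice of $\pi_t$ and Lemma 1 give $\Psi_t(\pi_t)\le\Psi_t(\alpha_t)\le d/2$. By Definition 2, the expected information gains telescope to $\mathrm{Ent}(\alpha_1)-\mathbb E\,\mathrm{Ent}(\alpha_{T+1})\le\ln|A|^{H|S|}$. Cauchy–Schwarz now yields
$$\mathrm{BayesRegret}(T)^2\le T\,\mathbb E\sum_{t=1}^T\Delta_t(\pi_t)^2\le\frac{dT}2\,\mathbb E\sum_{t=1}^TI_t(\pi_t)\le\frac{dT}2\,H|S|\ln|A|.$$
Substitute $d=|S||A|$ and take square roots. □

**Lemma 1.** *In every episode, almost surely, $\Delta_t(\alpha_t)^2\le\frac d2\,I_t(\alpha_t)$.*

*Proof.* Condition on $\mathcal F_t$ and drop the index $t$. Policies range over the support of $\alpha$, and pairs that none of them visits are ignored. Write $\langle f\rangle=\sum_\nu\alpha(\nu)f(\nu)$ and $x^+=\max(x,0)$. Assume first that rewards are nonnegative.

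Let $X_j$ be the total reward collected at pair $j$ during the episode. Let $v_j(\mu)\ge0$ be the expected number of visits to $j$ under $\mu$, which does not depend on $M$ because the transitions are known. Given $(M,\mu^*)$, each visit pays $\theta_j$ on average, so $X_j$ has mean $v_j(\mu)\theta_j$ under $\mu$. Thus $V^M_\mu=\sum_jv_j(\mu)\theta_j$, and
$$\mathbb E_{P_{\mu|\nu}}X_j-\mathbb E_{P_\mu}X_j=v_j(\mu)\,\delta_j(\nu),\qquad\text{where }\ \delta_j(\nu)=\mathbb E[\theta_j\mid\mu^*=\nu]-\mathbb E\,\theta_j.\tag{3}$$
The regret satisfies
$$0\le\Delta(\alpha)=\sum_\nu\alpha(\nu)\Big(\mathbb E[V^M_\nu\mid\mu^*=\nu]-\mathbb E\,V^M_\nu\Big)=\sum_j\langle v_j\delta_j\rangle\le\sum_j\langle v_j\delta_j^+\rangle.\tag{4}$$

Fix $\mu$ and $\nu$. The partial return $Y=\sum_{j:\,\delta_j(\nu)>0}X_j$ is a function of the rollout and lies in $[0,1]$. By (2) and (3),
$$\tfrac12D(P_{\mu|\nu}\,\|\,P_\mu)\ \ge\ \Big(\sum_jv_j(\mu)\,\delta_j^+(\nu)\Big)^2\ \ge\ \sum_jv_j(\mu)^2\,\delta_j^+(\nu)^2,\tag{5}$$
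where the last step holds because every term is nonnegative.

Average (5) with weights $\alpha(\mu)\alpha(\nu)$. Using (1), then Cauchy–Schwarz twice, and finally (4), we obtain
$$\tfrac12I(\alpha)\ \ge\ \sum_j\langle v_j^2\rangle\big\langle(\delta_j^+)^2\big\rangle\ \ge\ \sum_j\langle v_j\delta_j^+\rangle^2\ \ge\ \frac1d\Big(\sum_j\langle v_j\delta_j^+\rangle\Big)^2\ \ge\ \frac{\Delta(\alpha)^2}d .$$

*Rewards of either sign.* A partial return may now leave $[0,1]$, so we remove the cross terms by orthogonality instead (compare Zhang, 2022, Lemma 2). Gram–Schmidt for the inner product $\langle fg\rangle$ turns the functions $v_j$ into at most $d$ orthonormal functions $e_k$ with the same span. The bounded random function $\mu\mapsto V^M_\mu$ lies in this span, and hence so do its conditional means. There are therefore coefficients $y_k(\nu)$ with
$$\mathbb E[V^M_\mu\mid\mu^*=\nu]-\mathbb E\,V^M_\mu=\sum_ke_k(\mu)\,y_k(\nu).$$
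The first equality in (4) reads $\Delta(\alpha)=\sum_k\langle e_ky_k\rangle$. Apply (1) and (2) with $Y$ the whole return, and finish as before:
$$\tfrac12I(\alpha)\ \ge\ \sum_{\mu,\nu}\alpha(\mu)\alpha(\nu)\Big(\sum_ke_k(\mu)y_k(\nu)\Big)^2=\sum_k\langle y_k^2\rangle\ \ge\ \sum_k\langle e_ky_k\rangle^2\ \ge\ \frac{\Delta(\alpha)^2}d.\qquad\square$$
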